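\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm,esint}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\Train}{Train}

\begin{document}

\title{Statistical Limits of Generative Euler Solvers:\\
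Short Proofs of Identification, Compactness, and Rollout Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Armegioiu identifies the limits of learned evolutions of laws as statistical solutions of the
incompressible Euler equations. Its hypotheses are uniform bounds on energy, time increments and structure functions,
and vanishing residuals in the correlation hierarchy. The original proof rests on two theorems of Lanthaler, Mishra
and Par\'es-Pulido (LM), an admissibility calculation, and a disintegration argument.

We give a short proof that uses none of these. The hierarchy passes to the limit by dominated convergence, the initial
term is controlled by listing each test field twice, and the limiting couplings are given by a single $\liminf$.
The two LM theorems receive short proofs as well, with a linear rate for observables. We also derive the accompanying
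$W_2$ rollout bound, using Parseval's identity in place of Littlewood--Paley theory.
\end{abstract}

\section{Introduction}

A turbulent flow is more predictable in its statistics than in its individual realizations, and a generative solver is
built to reproduce those statistics. Its output is a curve of probability measures on velocity fields.
Armegioiu~\cite{Arm26} answers two questions about such curves: how their errors accumulate, and when their limits
solve the Euler equations in the statistical sense of~\cite{LMP21}. This paper gives simpler proofs of the answers.

\paragraph{The two threads.}
The quantitative thread of~\cite{Arm26} ends in a rollout bound (Theorem~6.5 there), which combines a stability
estimate (Theorem~5.3) with a resolution estimate (Corollary~4.9). The qualitative thread ends in the identification
theorem (Theorem~9.6), which is accompanied by a compactness statement (Theorem~9.1). We regard identification as the
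main theorem and prove it as Theorem~\ref{thm:identify}. Since~\cite{Arm26} presents the two threads side by side, we
prove all five statements, with no added hypotheses.

\paragraph{Why a shorter route exists.}
The proof in~\cite{Arm26} passes through strong convergence of multi-point correlations as functions of space.
The hierarchy, however, involves only their spatial integrals. If these integrals are taken first, each term becomes
the expectation of a continuous polynomial on $L^2$. For laws on a fixed ball, such expectations converge by the
definition of narrow convergence.

\paragraph{Scope.}
No result of~\cite{Arm26} or~\cite{LMP21} is assumed. Beyond basic real analysis, we use only the textbook facts stated
in Section~\ref{subsec:notation}. We do not revisit the parts of~\cite{Arm26} that verify the hypotheses for
particular samplers or treat forecast scores.

\paragraph{Contributions.}
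\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=2.8em]
\item \textbf{Rollout bounds without dyadic blocks (Sections~\ref{sec:approx}--\ref{sec:rollout}).}
One application of Parseval's identity replaces Lemmas~4.5--4.6, Proposition~4.7 and Corollary~4.8 of~\cite{Arm26}.
It applies to any modulus, so it serves the compactness proof too.

\item \textbf{Compactness and observables without mollification (Section~\ref{subsec:compact}).}
Compactness follows from Arzel\`a--Ascoli and the same tail bound. Admissible observables converge because they are
Lipschitz functions of the law.

\item \textbf{Identification without admissibility or disintegration (Section~\ref{subsec:identify}).}
The proof takes about a page and is independent of (I) and (II). It dispenses with Lemmas~2.5 and~9.2
of~\cite{Arm26} and with the LM theorem on observables. It also proves the convergence of the initial term,
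which~\cite{Arm26} asserts but which does not follow from narrow convergence alone (Remark~\ref{rem:initial}).
\end{enumerate}

\subsection{Background and related work}

Correlation measures were introduced in~\cite{FLM17}. The closest earlier proofs are those of~\cite{LMP21}, which we
cite in the arXiv numbering. Theorem~2.8 there obtains compactness by upgrading time regularity from $H^{-L}$ to $L^2$,
and Theorem~2.12 treats observables by introducing and then removing a mollifier. Proposition~2.9 shows that time
regularity survives a limit by extracting, for each pair of times, a subsequence of couplings on a compact subset of
$H^{-L}\times H^{-L}$. The definition in~\cite{Arm26} also requires the couplings to be measurable in time, and this is
the reason for the disintegration there. We return to the pointwise argument of~\cite{LMP21} and make its choice
measurable. Related convergence theorems for numerical schemes appear in~\cite{PP21,GRS26}.

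Our tools are classical. Writing the hierarchy on phase space underlies its equivalence with the Foia\c s--Prodi
formulation~\cite{FMW21,GWW23}. Bounds on Fourier tails by increments are standard~\cite{Peg85,GT12}. Our compactness
argument is the Aubin--Lions argument (see~\cite{Sim87}) applied to laws. Comparing correlation marginals through a
coupling of the laws is familiar from numerical work on statistical solutions~\cite{FLMW20,LMP21}.
Lemma~\ref{lem:cluster} combines the standard Borel section obtained from the Cantor set (see~\cite{Par67}) with the use
of $\liminf$ to choose random subsequences, as in~\cite{KS01}. What we add is their assembly into a short proof.

\section{The LM framework: laws, observables, and the hierarchy on phase space}
\label{sec:LM}

This section recalls the definitions used in~\cite{Arm26} and carries out the spatial integrals in the hierarchy.

\subsection{Notation and standard facts}\label{subsec:notation}

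Let $D=\T^d=(\R/2\pi\Z)^d$ and $L^2_x=L^2(D;\R^d)$, with norm $\|\cdot\|_2$. The projections onto the Fourier modes
$|n|\le K$ and $|n|>K$ are $P_{\le K}$ and $P_{>K}$, and
$\|u\|_{H^{-L}}^2=(2\pi)^d\sum_n(1+|n|^2)^{-L}|\widehat u(n)|^2$.
We write $\Pi(\rho,\rho')$ for the set of couplings, $W_p$ for the Wasserstein distances over $L^2_x$, and
$\Rightarrow$ for narrow convergence. A family of measures is \emph{measurable} if the mass of each Borel set depends
measurably on the parameter. The space $L^1_t(\Pcal)$ consists of the measurable curves $(\mu_t)_{0\le t<T}$ in
$\Pcal(L^2_x)$ with $\int_0^T\!\int\|u\|_2\dd\mu_t\dd t<\infty$. It carries the distance
\[
d_T(\mu,\mu')=\int_0^TW_1(\mu_t,\mu'_t)\dd t .
\]

We use the existence of optimal couplings, the triangle inequality for $W_p$, and the fact that $W_1$ convergence
implies narrow convergence~\cite[Chapters~4 and~6]{Vil09}. For a nonempty compact metric space $X$ we also use the
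following facts~\cite[Sections~4 and~17]{Kec95},~\cite[Chapter~6]{Vil09}.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item The narrow topology on $\Pcal(X)$ is compact and is metrized by the $1$-Wasserstein distance of $X$.
A family in $\Pcal(X)$ is measurable exactly when it is measurable as a map into this metric space.
\item $X$ is a continuous image of the Cantor set $\mathcal C\subset[0,1]$.
\end{enumerate}

Fix $M>0$ and an integer $L\ge1$. Let $B=\{\|u\|_2\le M\}$, and let $B_w$ be the same set with the $H^{-L}$ distance.
By weak compactness and Rellich's theorem, $B_w$ is compact. The spaces $B$ and $B_w$ have the same Borel sets, because
$B$ is separable and its closed balls are closed in $B_w$. Thus they carry the same measures and the same measurable
families. We write $W_w$ for the $1$-Wasserstein distance over $B_w$; clearly $W_w\le W_1$.

\subsection{Time-regularity and structure functions}

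\begin{definition}[Time-regularity]
A curve $\mu\in L^1_t(\Pcal)$ is \emph{time-regular} with constants $(C,L)$ if there is a measurable family
$(\pi_{s,t})$ such that, for a.e.\ $(s,t)$,
\begin{equation}\label{eq:timereg}
\pi_{s,t}\in\Pi(\mu_s,\mu_t),\qquad \int\|u-v\|_{H^{-L}}\dd\pi_{s,t}(u,v)\le C|t-s| .
\end{equation}
\end{definition}

The structure function of a law $\rho$ at scale $r$ is
\[
\Scal_r(\rho)=\Big(\int\fint_{|h|<r}\|u(\cdot+h)-u\|_2^2\dd h\dd\rho(u)\Big)^{1/2}.
\]
The following is Assumption~3.3 of~\cite{Arm26}, stated along a sequence of resolutions.

\begin{assumption}[Uniform bounds]\label{ass:inputs}
The curves $\mu^j\in L^1_t(\Pcal)$, $j\ge1$, satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\mu^j_t(B)=1$ for a.e.\ $t$;
\item they are time-regular with common constants $(C,L)$;
\item $\int_0^T\Scal_r(\mu^j_t)^2\dd t\le\omega(r)^2$ for all $j$ and $r>0$, where $\omega(r)\to0$ as $r\to0$.
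\end{enumerate}
\end{assumption}

\subsection{Correlation measures and admissible observables}

Define $u(y)$ as the limit of the averages of $u$ over the balls $B_{1/n}(y)$, and as $0$ where there is no limit.
Then $(u,y)\mapsto u(y)$ is Borel. For $x\in D^k$ put $u(x)=(u(x_1),\dots,u(x_k))$. The $k$th \emph{correlation measure}
of $\rho$ is the law $\nu^k_x$ of $u(x)$ under $\rho$:
\begin{equation}\label{eq:corr}
\ip{\nu^k_x}{f}=\int f(u(x))\dd\rho(u).
\end{equation}
By Fubini's theorem, this satisfies the identity that defines correlation measures in~\cite{FLM17,LMP21}.

\begin{definition}[Admissible observables]
A continuous function $g(t,x,\xi)$ on $[0,T)\times D^k\times(\R^d)^k$ is \emph{admissible}, with constant $C_g$, if
$|g|\le C_g\prod_i(1+|\xi_i|^2)$ and
\begin{equation}\label{eq:adm}
|g(t,x,\xi)-g(t,x,\xi')|\le C_g\sum_{i=1}^k|\xi_i-\xi_i'|\,a_i^{1/2}\prod_{l\ne i}a_l,
\qquad a_l=1+|\xi_l|^2+|\xi'_l|^2 .
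\end{equation}
\end{definition}

\subsection{Statistical solutions}

A \emph{test tuple} is a finite list $\phi=(\phi_1,\dots,\phi_k)$ of divergence-free fields in
$C_c^\infty([0,T)\times D;\R^d)$. (Our proofs use only that the fields and their first derivatives are bounded.) Set
\begin{align*}
F_\phi(u)&=\prod_{i=1}^k\ip{u}{\phi_i(0)},\\
G_\phi(t,u)&=\sum_{i=1}^k\Big(\ip{u}{\partial_t\phi_i(t)}+\int_D(u\otimes u):\nabla\phi_i(t)\dd x\Big)
\prod_{l\ne i}\ip{u}{\phi_l(t)} .
\end{align*}
Both are continuous in $u\in L^2_x$, and $G_\phi$ is bounded on $[0,T)\times B$. The \emph{residual} of a curve $\mu$
with initial law $\rho$ is
\begin{equation}\label{eq:residual}
\Rcal_\phi(\mu,\rho)=\int_0^T\!\!\int G_\phi(t,u)\dd\mu_t(u)\dd t+\int F_\phi\dd\rho .
\end{equation}

\begin{definition}[LM statistical solution]
A curve $\mu\in L^1_t(\Pcal)$ is a \emph{statistical solution} with initial law $\bar\mu\in\Pcal_2(L^2_x)$ if it is
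time-regular, $\Rcal_\phi(\mu,\bar\mu)=0$ for every test tuple, and for a.e.\ $t$
\begin{equation}\label{eq:div}
\int\ip{u}{\nabla\psi}^2\dd\mu_t(u)=0\qquad\text{for all }\psi\in C^\infty(D).
\end{equation}
\end{definition}

\begin{remark}[Agreement with the correlation form]
These are Definitions~9.3 and~2.9 of~\cite{Arm26}. Every term there is a finite sum of integrals of the type on the
left below, and \eqref{eq:corr} and Fubini's theorem give
\[
\int_{D^k}\Big\langle\nu^k_x,\prod_if_i(x_i,\xi_i)\Big\rangle\dd x
=\int\prod_i\Big(\int_Df_i(y,u(y))\dd y\Big)\dd\rho(u)
\]
whenever the left side converges absolutely. The factors $f_i$ that occur are $\xi\cdot\phi_i$,
$\xi\cdot\partial_t\phi_i$, $(\xi\otimes\xi):\nabla\phi_i$ and $\xi\cdot\nabla\psi$, so absolute convergence is automatic
for laws on a ball. For an initial law with only two moments, the right side is taken as the meaning of the initial term.
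\end{remark}

\section{Approximation: spectral tails from Parseval's identity}
\label{sec:approx}

This section proves the one Fourier estimate that both threads need. For $\rho,\rho'\in\Pcal_2(L^2_x)$ and $K\ge1$, put
\[
\Tail_K(\rho)=\Big(\int\|P_{>K}u\|_2^2\dd\rho\Big)^{1/2},\qquad
\Train_K(\rho,\rho')=W_2\big((P_{\le K})_\#\rho,(P_{\le K})_\#\rho'\big).
\]

\begin{lemma}[Tail bound]\label{lem:tail}
There is a constant $c_d$, depending only on $d$, such that $\Tail_K(\rho)\le c_d\,\Scal_{1/K}(\rho)$.
\end{lemma}

\begin{proof}
The function $b(\zeta)=\fint_{|h|<1}2(1-\cos(\zeta\cdot h))\dd h$ is continuous, is positive for $\zeta\ne0$, and tends
to $2$ at infinity by the Riemann--Lebesgue lemma. Hence $c_d^{-2}:=\inf_{|\zeta|\ge1}b(\zeta)>0$. By Parseval's identity,
\[
\fint_{|h|<1/K}\|u(\cdot+h)-u\|_2^2\dd h=(2\pi)^d\sum_{n\in\Z^d}b(n/K)\,|\widehat u(n)|^2\ge c_d^{-2}\|P_{>K}u\|_2^2 .
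\]
Integrate against $\rho$.
\end{proof}

\begin{corollary}[Capacity--coverage bound]\label{cor:coverage}
We have
\[
W_2(\rho,\rho')\le\Tail_K(\rho)+\Train_K(\rho,\rho')+\Tail_K(\rho').
\]
Moreover, $\Tail_K(\rho)\le c_d\sqrt{C_0}\,K^{-s}$ whenever $s>0$ and
\begin{equation}\label{eq:power}
\int\|u(\cdot+h)-u\|_2^2\dd\rho(u)\le C_0|h|^{2s}\qquad\text{for }|h|\le1 .
\end{equation}
\end{corollary}

\begin{proof}
Couple $u$ with $P_{\le K}u$ under each of the two laws and use the triangle inequality, as in~\cite[Theorem~4.4]{Arm26}.
For the second claim, \eqref{eq:power} gives $\Scal_{1/K}(\rho)^2\le C_0K^{-2s}$, and Lemma~\ref{lem:tail} applies.
\end{proof}

\section{Wasserstein stability and rollout bounds}
\label{sec:rollout}

This section completes the quantitative thread. The two arguments are condensed from~\cite[Sections~5--6]{Arm26} and
start from the classical energy identity~\cite{MB02}. The simplification in this thread comes from
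Section~\ref{sec:approx}.

Let $\mathcal U\subset L^2_x$ be a Borel set of data. Let $\Phi_t:\mathcal U\to L^2_x$, $0\le t\le\tau$, be Borel maps such
that $t\mapsto\Phi_tu$ is a classical Euler solution with datum $u$. Write
$\mathsf S(v)=\frac12(\nabla v+\nabla v^\top)$. For a law $\pi$ on $\mathcal U\times\mathcal U$ define
\[
m(t)=\int\|\Phi_tu-\Phi_tv\|_2^2\dd\pi,\qquad
\Lambda_\pi(t)=\frac1{m(t)}\int\!\!\int_D|\mathsf S(\Phi_tv)|\,|\Phi_tu-\Phi_tv|^2\dd x\dd\pi,
\]
with $\Lambda_\pi(t)=0$ if $m(t)=0$, in which case the double integral vanishes too. Bounds with an infinite exponent are
read as trivial.

\begin{theorem}[Stability with average strain]\label{thm:stability}
Let $\rho,\rho'\in\Pcal_2(L^2_x)$ be concentrated on $\mathcal U$, and let $\pi$ be a $W_2$-optimal coupling. Then
\[
W_2\big((\Phi_t)_\#\rho,(\Phi_t)_\#\rho'\big)\le\exp\Big(\int_0^t\Lambda_\pi(s)\dd s\Big)W_2(\rho,\rho'),
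\qquad0\le t\le\tau .
\]
\end{theorem}

\begin{proof}
The difference $w=u-v$ of two solutions satisfies $\partial_tw+(u\cdot\nabla)w+(w\cdot\nabla)v+\nabla p=0$ for some $p$.
Since $u$ and $w$ are divergence-free, testing with $w$ gives
\[
\frac{\mathrm d}{\mathrm dt}\|w\|_2^2=-2\int_Dw\cdot\mathsf S(v)w\dd x .
\]
The case $v=0$ is conservation of energy, so $m$ is bounded. Integrating in time and against $\pi$ gives
$m(t)\le m(0)+2\int_0^t\Lambda_\pi m\dd s$, and Gr\"onwall's lemma gives $m(t)\le m(0)\exp(2\int_0^t\Lambda_\pi\dd s)$.
Finally, $m(0)=W_2(\rho,\rho')^2$, while $m(t)$ is the cost of a coupling of the two laws at time $t$.
\end{proof}

\begin{theorem}[Rollout bound]\label{thm:rollout}
Fix $\Delta t\le\tau$. For $0\le n\le N$, let $\mu_n,\widehat\mu_n\in\Pcal_2(L^2_x)$ be the reference and model laws.
For $n<N$, assume that both are concentrated on $\mathcal U$ and that $\mu_{n+1}=(\Phi_{\Delta t})_\#\mu_n$.
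Choose $W_2$-optimal couplings $\pi_n\in\Pi(\mu_n,\widehat\mu_n)$ and set
\[
\alpha_n=\int_0^{\Delta t}\Lambda_{\pi_n}(s)\dd s,\qquad A_n=\exp\Big(\sum_{l=n}^{N-1}\alpha_l\Big),\qquad
\rho_{n+1}=(\Phi_{\Delta t})_\#\widehat\mu_n .
\]
If $W_2(\rho_n,\widehat\mu_n)\le\varepsilon_n$ for $1\le n\le N$, then
\[
W_2(\mu_N,\widehat\mu_N)\le A_0\,W_2(\mu_0,\widehat\mu_0)+\sum_{n=1}^NA_n\varepsilon_n .
\]
If $\Tail_K(\widehat\mu_n)=0$ and $\rho_n$ satisfies \eqref{eq:power}, one may take
$\varepsilon_n=\Train_K(\rho_n,\widehat\mu_n)+c_d\sqrt{C_0}\,K^{-s}$.
\end{theorem}

\begin{proof}
Put $\delta_n=W_2(\mu_n,\widehat\mu_n)$. The triangle inequality through $\rho_{n+1}$ and Theorem~\ref{thm:stability} give
$\delta_{n+1}\le e^{\alpha_n}\delta_n+\varepsilon_{n+1}$, that is,
$A_{n+1}\delta_{n+1}-A_n\delta_n\le A_{n+1}\varepsilon_{n+1}$. Sum over $n$, noting that $A_N=1$.
The last claim is Corollary~\ref{cor:coverage}.
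\end{proof}

\section{Identification: limits with vanishing residuals are statistical solutions}
\label{sec:identify}

This section first shows that $d_T$ limits exist and then identifies them. The two subsections can be read
independently.

\subsection{Compactness and a Lipschitz bound for observables}\label{subsec:compact}

\begin{theorem}[Compactness and observables]\label{thm:compact}
Under Assumption~\ref{ass:inputs}, a subsequence of $(\mu^j)$ converges in $d_T$ to a curve $\mu\in L^1_t(\Pcal)$.
For every admissible $g$, the correlation measures of $\mu^j_t$ and $\mu_t$ satisfy
\begin{equation}\label{eq:obs}
\int_0^T\!\!\int_{D^k}\big|\ip{\nu^{j,k}_{t,x}}{g}-\ip{\nu^k_{t,x}}{g}\big|\dd x\dd t
\le kC_g\big(|D|+2M^2\big)^{k-1/2}\,d_T(\mu^j,\mu).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: convergence in the weak metric.}
Fix $j$. By \eqref{eq:timereg} and Fubini's theorem, there is a set $E$ of full measure such that each $s\in E$ satisfies
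$\mu^j_s(B)=1$ and $W_w(\mu^j_s,\mu^j_t)\le C|t-s|$ for a.e.\ $t$. Given $s<s'$ in $E$, choose $t\in(s,s')$ that works for
both. This gives $W_w(\mu^j_s,\mu^j_{s'})\le C(s'-s)$. So, after a change on a null set of times, $\mu^j$ is a
$C$-Lipschitz curve from $[0,T]$ to the compact space $(\Pcal(B_w),W_w)$. By Arzel\`a--Ascoli, a subsequence converges
uniformly in $W_w$ to a continuous curve $\mu$. By (F1), $\mu\in L^1_t(\Pcal)$.

\smallskip\noindent\textbf{Step 2: convergence in $d_T$.}
Splitting $u-v$ at frequency $K$ gives
\[
\|u-v\|_2\le(1+K^2)^{L/2}\|u-v\|_{H^{-L}}+\|P_{>K}u\|_2+\|P_{>K}v\|_2 .
\]
Integrate against a $W_w$-optimal coupling of $\mu^j_t$ and $\mu_t$ to get
\[
W_1(\mu^j_t,\mu_t)\le(1+K^2)^{L/2}W_w(\mu^j_t,\mu_t)+\Tail_K(\mu^j_t)+\Tail_K(\mu_t).
\]
By Step~1, Lemma~\ref{lem:tail} and Cauchy--Schwarz in $t$,
\[
\limsup_{j\to\infty}d_T(\mu^j,\mu)\le c_d\sqrt T\,\omega(1/K)+\int_0^T\Tail_K(\mu_t)\dd t .
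\]
Both terms vanish as $K\to\infty$, the second by dominated convergence.

\smallskip\noindent\textbf{Step 3: observables.}
For $u,v\in B$, the function $1+|u|^2+|v|^2$ has integral at most $|D|+2M^2$. Each summand in \eqref{eq:adm} is a product
of functions of separate variables. Cauchy--Schwarz in $x_i$ therefore gives
\[
\int_{D^k}|g(t,x,u(x))-g(t,x,v(x))|\dd x\le kC_g\big(|D|+2M^2\big)^{k-1/2}\|u-v\|_2 .
\]
By \eqref{eq:corr}, the integrand in \eqref{eq:obs} is at most $\int|g(t,x,u(x))-g(t,x,v(x))|\dd\pi(u,v)$ for any
$\pi\in\Pi(\mu^j_t,\mu_t)$. Integrate in $x$, minimize over $\pi$, and integrate in $t$.
\end{proof}

\subsection{Identification of the limit}\label{subsec:identify}

\begin{lemma}[Measurable cluster points]\label{lem:cluster}
Let $f_1,f_2,\dots$ be measurable maps from a measurable space into a compact metric space $X$. There is a measurable map
$f$ such that $f(z)$ is a cluster point of $(f_j(z))_j$ for every $z$.
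\end{lemma}

\begin{proof}
Take a continuous surjection $q:\mathcal C\to X$ from (F2), and let $\sigma(x)=\min q^{-1}(x)$. The sets
$\{\sigma\le a\}=q(\mathcal C\cap[0,a])$ are compact, so $\sigma$ is Borel. Hence
\[
f(z)=q\Big(\liminf_{j\to\infty}\sigma(f_j(z))\Big)
\]
is measurable. Along a subsequence realizing the $\liminf$, we have $f_j(z)=q(\sigma(f_j(z)))\to f(z)$.
\end{proof}

The remaining hypothesis is Assumption~9.4 of~\cite{Arm26}.

\begin{assumption}[Vanishing residuals]\label{ass:res}
The curves $\mu^j$ satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\mu^j_0\Rightarrow\bar\mu\in\Pcal_2(L^2_x)$;
\item $\Rcal_\phi(\mu^j,\mu^j_0)\to0$ for every test tuple $\phi$, of any length;
\item each $\mu^j$ satisfies \eqref{eq:div} for a.e.\ $t$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Identification]\label{thm:identify}
Under Assumptions~\ref{ass:inputs}(i)--(ii) and~\ref{ass:res}, every subsequential $d_T$ limit $\mu$ of $(\mu^j)$ is an LM
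statistical solution with initial law $\bar\mu$. It is time-regular with the same constants $(C,L)$.
\end{theorem}

\begin{proof}
Pass to a subsequence with $W_1(\mu^j_t,\mu_t)\to0$ for a.e.\ $t$. Then, for a.e.\ $t$, we have
$\mu^j_t\Rightarrow\mu_t$, and $\mu_t(B)=1$ because $B$ is closed. At these times
\begin{equation}\label{eq:narrow}
\int f\dd\mu^j_t\to\int f\dd\mu_t\qquad\text{for every continuous }f:L^2_x\to\R\text{ that is bounded on }B,
\end{equation}
since truncating $f$ at height $\sup_B|f|$ changes none of the integrals.

\smallskip\noindent\textbf{Step 1: incompressibility and the time integral.}
Taking $f=\ip{\cdot}{\nabla\psi}^2$ in \eqref{eq:narrow} gives \eqref{eq:div}. Taking $f=G_\phi(t,\cdot)$ and using
dominated convergence in $t$ gives, for every test tuple,
\begin{equation}\label{eq:bulk}
\int_0^T\!\!\int G_\phi\dd\mu^j_t\dd t\longrightarrow\int_0^T\!\!\int G_\phi\dd\mu_t\dd t .
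\end{equation}

\smallskip\noindent\textbf{Step 2: the initial term.}
The residuals tend to zero, so by \eqref{eq:residual} and \eqref{eq:bulk} the sequence $\int F_\phi\dd\mu^j_0$ has a finite
limit for every test tuple. Apply this to the doubled tuple $(\phi_1,\dots,\phi_k,\phi_1,\dots,\phi_k)$, whose initial
functional is $F_\phi^2$. We obtain $Q<\infty$ with
\[
\int F_\phi^2\dd\mu^j_0\le Q\quad\text{for large }j,\qquad\text{and hence}\qquad\int F_\phi^2\dd\bar\mu\le Q
\]
by lower semicontinuity. Truncating $F_\phi$ at $\pm R$ thus changes its integral against any of these laws by at most
$Q/R$. The truncation is bounded and continuous, so letting $j\to\infty$ and then $R\to\infty$ gives
$\int F_\phi\dd\mu^j_0\to\int F_\phi\dd\bar\mu$. Together with \eqref{eq:bulk}, this yields
\[
\Rcal_\phi(\mu,\bar\mu)=\lim_{j\to\infty}\Rcal_\phi(\mu^j,\mu^j_0)=0 .
\]

\smallskip\noindent\textbf{Step 3: the couplings.}
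Let $\pi^j_{s,t}$ be the couplings in \eqref{eq:timereg} for $\mu^j$. After a change on a null set of pairs $(s,t)$, they
all lie in the compact metric space $X=\Pcal(B_w\times B_w)$. Lemma~\ref{lem:cluster} provides a measurable family of
cluster points $\pi_{s,t}$. The two marginal maps and the functional $\pi\mapsto\int\|u-v\|_{H^{-L}}\dd\pi$ are continuous
on $X$. For a.e.\ $(s,t)$, the marginals $\mu^j_s$ and $\mu^j_t$ converge to $\mu_s$ and $\mu_t$ in $W_w$ along the whole
sequence, because $W_w\le W_1$. Hence $\pi_{s,t}$ satisfies \eqref{eq:timereg} for $\mu$.
\end{proof}

Theorems~\ref{thm:compact} and~\ref{thm:identify} contain Theorems~9.1 and~9.6 of~\cite{Arm26}, respectively.

\begin{remark}[Why the tuple is doubled]\label{rem:initial}
The support bound holds only for a.e.\ $t$, so it says nothing about $\mu^j_0$. Narrow convergence with bounded second
moments does not control the initial term either. For a constant field $e$ with $\|e\|_2=1$, the laws
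$(1-j^{-2})\delta_0+j^{-2}\delta_{je}$ converge narrowly to $\delta_0$ and have second moment $1$, yet $\ip{u}{e}^3$ has
mean $j$. Step~2 shows that the residuals of order $2k$ exclude this behaviour at order $k$. If the initial laws are
also concentrated on $B$, that step reduces to \eqref{eq:narrow} applied to $\mu^j_0\Rightarrow\bar\mu$.
\end{remark}

\section{Conclusion}

Once the hierarchy is written on phase space, each hypothesis of the identification theorem has a clear role.
The energy bound lets the time integrals pass to the limit. The residuals give the equation and also the uniform
integrability of its initial term. Time-regularity is a closed condition on couplings, so a measurable cluster point
inherits it. Structure functions are needed only to produce a limit, and they do so through the same Parseval estimate
that gives the resolution error in the rollout bound.

\end{document}
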